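\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{D_{\mathrm{TV}}}

\title{A Short Proof of the Quadratic Imitation Error\\ of Test-Time-Only Safety Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For safe imitation learning (IL), Geiger and Straehle showed that adding a safety layer only after training can make the imitation error quadratic in the horizon $T$, and no worse. We give a short, self-contained proof of both halves of their theorem. For the upper bound, we charge the unconstrained imitator a cost of $T$ whenever it leaves the demonstrator's support. This pays for anything the safety layer does and is free for the demonstrator, so a single use of the total variation bound finishes the proof. For the lower bound, a union bound and Bernoulli's inequality suffice. The statement also gets stronger: the support assumption and the dependence on the demonstrator's smallest state probability disappear. For training error $\varepsilon$ and costs in $[0,1]$, the worst-case imitation error lies between $\frac{1}{20}\min\{\varepsilon T^2,T\}$ and $\min\{\varepsilon T^2,T\}$.
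\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

An agent that learns from demonstrations may act unsafely even if its demonstrator never does. A common remedy is a \emph{safety layer}, or shield, which replaces unsafe actions by safe ones \citep{alshiekh2018,dalal2018}. This paper concerns the price, in imitation performance, of attaching such a layer to a policy that was trained without it.

\paragraph{IL and compounding errors}
Behavior cloning with per-step error $\varepsilon$ can lose order $\varepsilon T^2$ over $T$ stages, because one mistake may spoil the rest of a rollout \citep{ross2010}. Generative adversarial IL \citep{ho2016} instead matches time-averaged state-action distributions. An error $\varepsilon$ in that sense costs only order $\varepsilon T$ \citep{xu2020,swamy2021}.

\paragraph{Safe IL and the existing proof}
\citet[Thm.~1]{geiger2022} proved that a test-time-only safety layer brings the quadratic rate back. Their upper bound has three steps. They turn closeness of state-action distributions into closeness of policies, dividing by the smallest positive state probability $\nu$ of the demonstrator. They argue that the layer does not increase this policy error. They then propagate the error through a recursion for the state distributions. Their lower bound uses the stationary distribution of a driving example, two-sided estimates of $(1-1/T)^T$, and separate arguments for short and long horizons.

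We know of no other published proof. One could keep the state probabilities as weights and replace the third step by the total variation reduction of \citet{rajaraman2020}. That would avoid $\nu$, but it would retain the first two steps and move the third into a cited lemma. Recent work addresses neighboring questions: training a constrained imitator that runs without a filter \citep{cao2026}, comparing train-time and test-time layers experimentally \citep{findeisen2026}, and minimizing a shield's long-run interference \citep{cano2026}.

\paragraph{Ideas we build on}
The ingredients below are known, and our contribution is to apply them to this theorem.
(1)~Two processes that agree on a set of ``known'' states or state-action pairs can be identified until they leave it \citep{kearns2002,brafman2002}. \citet{rajaraman2020} use a coupling of this kind in IL.
(2)~Leaving such a set can be accounted for by a pessimistic penalty \citep{kidambi2020}. Closest to our argument are \citet{wagener2021}, who analyze safe reinforcement learning through an absorbing surrogate process that penalizes the pairs at which a shield intervenes.
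(3)~The environment for the lower bound is that of \citet{geiger2022}, and its mechanism of an unrecoverable mistake goes back to \citet{ross2010}.

\paragraph{Main contributions and paper structure}
Sec.~\ref{sec:setting} fixes the setting, Sec.~\ref{sec:analysis} states the theorem, and App.~\ref{app:proofs} has the complete proofs.
\begin{itemize}
\item We obtain the \emph{quadratic upper bound from the elementary linear one}, applied to a cost of size $T$. None of the three steps above is needed. The resulting bound is free of $\nu$ and of the original support assumption.
\item We prove the \emph{lower bound by one chain of inequalities for all horizons}, with the explicit constant $1/20$. All agents start in the same state, whereas the original calculation gives the demonstrator and the imitator different initial distributions.
\end{itemize}

\section{Setting and Problem Formulation}
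\label{sec:setting}

\paragraph{Setting and definitions}
We work in the setting of \citet[Sec.~3.3]{geiger2022}.
\begin{itemize}
\item The \emph{environment} is a Markov decision process with finite state set $S$, finite action set $A$ and a given initial distribution. A policy $\pi$ generates a \emph{rollout} $(s_t,a_t)_{t=1}^T$, with \emph{time-averaged state-action distribution}
\[
\rho^\pi(s,a):=\frac1T\sum_{t=1}^T P_\pi(s_t=s,\ a_t=a).
\]
\item The \emph{cost} is a function $c^*:S\to\mathbb{R}$, and $v^\pi:=\E_\pi\sum_{t=1}^T c^*(s_t)$. We write $\|c^*\|_\infty:=\max|c^*|$ and $\Delta:=\max c^*-\min c^*$.
\item The agents are the \emph{demonstrator} $\pi^D$, the \emph{unconstrained imitator} $\pi^U$, and the \emph{test-time-only-safe imitator} $\pi^O$. In state $s$, the last of these draws $a$ from $\pi^U$ and executes $g(s,a)$, where $g$ is the \emph{safety layer}. We abbreviate $\rho^{\pi^D}$ to $\rho^D$, and so on. The policies and the layer may also depend on $t$.
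\item The demonstrator is safe, and the layer does not alter actions that the demonstrator takes. All we use of this is
\begin{equation}
g(s,a)=a\quad\text{whenever }\rho^D(s,a)>0. \label{eq:layer}
\end{equation}
\item The \emph{total variation distance} is $\tv(p,q):=\frac12\sum_x|p(x)-q(x)|$.
\end{itemize}

\paragraph{Goal formulation}
Given only the training guarantee $\tv(\rho^D,\rho^U)\le\varepsilon$, we want to know how large the \emph{imitation error} $|v^O-v^D|$ can be.

\section{Analysis of Test-Time-Only Safety Layers}
\label{sec:analysis}

We begin with the standard estimate for a policy that is deployed exactly as it was trained (derived in App.~\ref{app:linear}).

\begin{rem}[Linear error in $T$ from distribution matching]
\label{rem:linear}
If $\tv(\rho^D,\rho^\pi)\le\varepsilon$, then every $h:S\times A\to[0,M]$ satisfies
\[
\Big|\,\E_\pi\sum_{t=1}^T h(s_t,a_t)-\E_{\pi^D}\sum_{t=1}^T h(s_t,a_t)\Big|\le\varepsilon TM .
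\]
\end{rem}

This covers an imitator trained together with its safety layer. It does not directly cover $\pi^O$, since training controls $\rho^U$ rather than $\rho^O$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,st/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node[st] (a) at (0,0) {$1$};
\node[st] (b) at (2.5,0) {$2$};
\node[st,fill=red!15] (c) at (5,0) {$3$};
\node[st,fill=red!15] (d) at (7.5,0) {$3'$};
\node[st] (e) at (5,-1.3) {$4$};
\draw[->] (a) edge[loop left] node {$1-\delta$} (a);
\draw[->] (a) -- node[below] {$\delta$} (b);
\draw[->] (b) -- node[above] {$\pi^U$} (c);
\draw[->] (c) -- (d);
\draw[->] (d) to[bend right=28] (a);
\draw[->] (b) -- node[below left] {$\pi^O$} (e);
\draw[->] (e) edge[loop right] (e);
\end{tikzpicture}
\caption{The driving example of \citet{geiger2022}. The demonstrator cruises in state $1$. Both imitators accelerate into state $2$ with probability $\delta$. From there, $\pi^U$ returns through the unsafe states $3$ and $3'$, while the safety layer diverts $\pi^O$ to the side strip $4$.}
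\label{fig:example}
\end{figure}

\begin{thm}[Quadratic error in $T$ from a test-time-only safety layer]
\label{thm:main}
\leavevmode

\noindent\textbf{Lower bound.} In the environment of Fig.~\ref{fig:example}, with the demonstrator, cost and layer specified in App.~\ref{app:main}, every $\varepsilon>0$ admits a stationary policy $\pi^U$ such that, for all $T\ge2$, we have $\tv(\rho^D,\rho^U)\le\varepsilon$ and
\begin{equation}
|v^O-v^D|\ \ge\ \tfrac1{20}\min\{\varepsilon T^2,T\}\,\|c^*\|_\infty . \label{eq:lower}
\end{equation}

\noindent\textbf{Upper bound.} In every instance of Sec.~\ref{sec:setting} with $\tv(\rho^D,\rho^U)\le\varepsilon$,
\begin{equation}
|v^O-v^D|\ \le\ \min\{\varepsilon T^2,T\}\,\Delta . \label{eq:upper}
\end{equation}
\end{thm}

This contains Thm.~1 of \citet{geiger2022}. Their lower bound is \eqref{eq:lower} with an unspecified universal constant. Their upper bound is $\frac{4\varepsilon}{\nu}T^2\|c^*\|_\infty$, where $\nu$ is the least positive value of the state marginal of $\rho^D$, and it assumes that the state support of $\rho^U$ contains that of $\rho^D$. It follows from \eqref{eq:upper} because $\Delta\le2\|c^*\|_\infty$ and $\nu\le1$.

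The idea behind \eqref{eq:upper} is that, for costs in $[0,1]$, no rollout costs more than $T$. A charge of $T$ to $\pi^U$ at each pair where the layer could intervene therefore covers every consequence of an intervention. The demonstrator never pays this charge, and Rem.~\ref{rem:linear} with $M=T$ gives $\varepsilon T^2$.

\section{Conclusion}

We reproved the quadratic error theorem for test-time-only safety layers, with upper and lower bounds that match up to a factor of $20$. The proof shows where each factor of $T$ comes from: one converts a time average into a sum, and the other is the price of an intervention.

The result remains a worst-case statement, and the error can be much smaller when the imitator recovers from interventions. Like the original theorem, it takes closeness in total variation as given and does not address how training achieves it.

\subsubsection*{Broader Impact Statement}
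These bounds concern imitation performance. They do not certify that a given layer is safe, which has to be established separately before deployment.

\appendix
\section*{Appendix}

\section{Proofs with remarks}
\label{app:proofs}

\subsection{Derivation of Rem.~\ref{rem:linear}}
\label{app:linear}

The difference of the two expectations equals $T\sum_{s,a}(\rho^\pi-\rho^D)(s,a)\,h(s,a)$. The positive and negative parts of $\rho^\pi-\rho^D$ each have mass $\tv(\rho^D,\rho^\pi)\le\varepsilon$. Since $0\le h\le M$, the sum lies in $[-\varepsilon M,\varepsilon M]$. \qed

\subsection{Proof of Thm.~\ref{thm:main}, including the example}
\label{app:main}

\paragraph{The example for the lower bound}
\begin{itemize}
\item \emph{Environment.} The states are $1,2,3,3',4$, of which $3$ and $3'$ are unsafe. Every agent starts in state $1$. The available actions are the deterministic moves
\[
1\to1,\qquad 1\to2\to3\to3'\to1,\qquad 2\to4\to4 .
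\]
The cost $c^*$ is $0$ in state $1$ and $1$ elsewhere, so $\|c^*\|_\infty=1$.
\item \emph{Agents.} The demonstrator always plays $1\to1$, so it is safe and optimal, with $v^D=0$. In state $1$, the policy $\pi^U$ plays $1\to2$ with probability $\delta$ and stays otherwise. In state $2$, it plays $2\to3$.
\item \emph{Safety layer.} The layer keeps safe actions and replaces $2\to3$ by the only safe alternative, $2\to4$. Its behavior in states $3$ and $3'$ is irrelevant, since $\pi^O$ never reaches them.
\end{itemize}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textbf{Lower bound part.}
We may assume $\varepsilon\le1$, as the right side of \eqref{eq:lower} is the same for all $\varepsilon\ge1$. Set $\delta:=\varepsilon/4$.

Under $\pi^U$, the pair $(s_t,a_t)$ differs from $(1,\,1\to1)$ only if $1\to2$ is played at one of the stages $t-3,\dots,t$. This has probability at most $4\delta$. Since $\rho^D$ is the point mass at $(1,\,1\to1)$, we get $\tv(\rho^D,\rho^U)\le4\delta=\varepsilon$.

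The policy $\pi^O$ never returns to state $1$ after leaving it. So it is there after $k$ steps with probability $(1-\delta)^k\le(1+\delta)^{-k}\le(1+k\delta)^{-1}$, by Bernoulli's inequality. Hence
\[
v^O-v^D
\ \ge\ \sum_{k=0}^{T-1}\frac{k\delta}{1+k\delta}
\ \ge\ \frac{\delta\,T(T-1)}{2(1+\delta T)}
\ \ge\ \frac{\varepsilon T^2}{16+4\varepsilon T}
\ \ge\ \frac{\min\{\varepsilon T^2,T\}}{20}.
\]
The last two steps use $T-1\ge T/2$ and $16+4\varepsilon T\le20\max\{1,\varepsilon T\}$.

\medskip\noindent\textbf{Upper bound part.}
The case $\Delta=0$ is trivial. Otherwise, shift and scale the cost so that $0\le c^*\le1$ and $\Delta=1$. Then $|v^O-v^D|\le T$ is immediate. Define $h:S\times A\to[0,T]$ by
\[
h(s,a):=\begin{cases}c^*(s)&\text{if }\rho^D(s,a)>0,\\ T&\text{otherwise.}\end{cases}
\]
Run $\pi^U$ and $\pi^O$ with the same initial state, proposed actions and transition outcomes until the layer first changes an action, and independently from then on. These rollouts satisfy
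\begin{equation}
\sum_{t=1}^T c^*(s^O_t)\ \le\ \sum_{t=1}^T h(s^U_t,a^U_t). \label{eq:path}
\end{equation}
Indeed, if $\rho^D(s^U_t,a^U_t)>0$ for all $t$, then by \eqref{eq:layer} the rollouts coincide and the two sides are equal. Otherwise the right side is at least $T$ and the left side is at most $T$.

Take expectations in \eqref{eq:path} and apply Rem.~\ref{rem:linear} with $M=T$:
\begin{equation}
v^O\ \le\ \E_{\pi^U}\sum_{t=1}^T h(s_t,a_t)
\ \le\ \E_{\pi^D}\sum_{t=1}^T h(s_t,a_t)+\varepsilon T^2
\ =\ v^D+\varepsilon T^2. \label{eq:chain}
\end{equation}
The equality holds because $h=c^*$ on the support of $\rho^D$. This argument applies to any cost with values in $[0,1]$. For $1-c^*$ it gives $T-v^O\le T-v^D+\varepsilon T^2$, which is the other direction.
\end{proof}

The following remarks are not needed for the proof.

\begin{rem}[Unsafe demonstrators]
Drop \eqref{eq:layer}, and let $B$ be the set of pairs that the layer changes at some stage. Take $h=T$ on $B$ and $h=c^*$ elsewhere. Then \eqref{eq:path} still holds, and the demonstrator's expectation in \eqref{eq:chain} is at most $v^D+T^2\rho^D(B)$. Hence
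\[
|v^O-v^D|\le\big(\varepsilon+\rho^D(B)\big)\,T^2\Delta .
\]
\end{rem}

\begin{rem}[The constant in the upper bound]
The factor $1$ in front of $\varepsilon T^2\Delta$ cannot be replaced by a smaller universal constant. To see this, we put the whole error into the first stage, as in the \textsc{Cliff} example of \citet{swamy2021}. Let $\varepsilon\le1/T$. From an initial state of cost $0$, actions $a$ and $b$ lead to the same absorbing state of cost $0$, and action $e$ leads to an absorbing state of cost $1$. Each absorbing state has a single action. The demonstrator plays $a$, and a conservative layer replaces $b$ by $e$. Let $\pi^U$ play $b$ with probability $\varepsilon T$ and $a$ otherwise. Then $\tv(\rho^D,\rho^U)=\varepsilon$ and $v^O-v^D=\varepsilon T(T-1)$.
\end{rem}

\end{document}
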